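\documentclass[a4paper, 12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fy}{\mathfrak{y}}
\newcommand{\bone}{\mathbf{1}}
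\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\state}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{Classical and free thinning beyond the Poisson law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Poisson thinning produces independent random variables from a single count. We ask which other variables can do this when arbitrary non-negative weights are allowed. For each $k \ge 2$ we determine, without moment assumptions, the counts $N$ for which a sum of $N$ i.i.d.\ non-negative $k$-vectors, independent of $N$ and with no identically zero coordinate, can have independent coordinates. For $k = 2$, every $N$ with $\Var N < \E N < \infty$ qualifies, and $\Var N \le \E N < \infty$ is necessary. In the case of equality, only Poisson laws qualify with integrable summands. Only Poisson and binomial laws qualify for all $k$, or with bounded summands. In tracial free probability, we show that a non-zero bounded positive variable $\fp$ admits non-zero bounded positive weights $\fa_1, \ldots, \fa_k$, free from $\fp$, with $\fp\fa_1, \ldots, \fp\fa_k$ free, if and only if $\fp$ is free Poisson with rate $1$ or $\Var(\fp) < \state(\fp)^2$. This condition does not depend on $k \ge 2$, and the products can be made free Poisson. We deduce an asymptotic Cochran--Craig theorem for bounded, rotation-invariant square matrices.
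\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that a random number $N$ of items arrive, and that the $i$-th item carries a non-negative vector $X_i = (X_i^{(1)}, \ldots, X_i^{(k)})$, the vectors being i.i.d.\ and independent of $N$. The totals
\[
    S^{(\ell)} = \sum_{i = 1}^N X_i^{(\ell)}, \qquad 1 \le \ell \le k,
\]
are driven by the same count, so they are usually dependent. Poisson thinning is the familiar exception: the totals are independent if $N$ is Poisson and $X_1$ is categorical, i.e.\ a random coordinate vector. Whenever the totals are independent and no coordinate of $X_1$ vanishes almost surely, we call $X_1$ a \emph{$k$-splitting} of $N$.

Mukherjee \cite{mukherjee} studied this phenomenon together with a free analogue. There $N$ is replaced by a free Poisson variable $\fp$ of rate $1$, and the totals by the products $\fp\fa_1, \ldots, \fp\fa_k$, where the $\fa_\ell$ are orthogonal projections free from $\fp$. The converses in \cite{mukherjee} assume that one of the two ingredients has its standard form and deduce that the other does too. In this article we fix neither, and ask: \emph{which variables can be split at all?}

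The answer is a large class, and the Poisson laws lie on its boundary. We show in Corollary~\ref{cor:two} that every $N$ with $\Var N < \E N < \infty$ has a $2$-splitting, and that a $2$-splitting forces $\Var N \le \E N < \infty$. Among the counts with $\Var N = \E N$, only the Poisson ones have an integrable $2$-splitting. This follows from Theorem~\ref{thm:classical}, which gives a necessary and sufficient condition for each $k$, with no moment assumptions. The conditions become strictly stronger as $k$ grows. By Theorem~\ref{thm:rigid}, only Poisson and binomial counts satisfy all of them, and only these have bounded splittings.

In the free setting we work with bounded positive variables and a faithful trace. Theorem~\ref{thm:free} says that a non-zero $\fp$ can be split by non-zero weights if and only if
\[
    \fp \text{ is free Poisson with rate } 1, \qquad \text{or} \qquad \Var(\fp) < \state(\fp)^2.
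\]
This explains the rate restriction in \cite{mukherjee}: rate $1$ is the boundary case, and the only one in which the weights are orthogonal. In contrast with the classical case, no new condition appears as $k$ grows. Every such $\fp$ can be split into any number of free Poisson variables. For example, a projection can be split exactly when its trace exceeds $1/2$. A consequence for quadratic functions of non-Gaussian random matrices is given in Section~\ref{sec:cochran}.

Earlier work restricts the weights. For Bernoulli weights, the characterization of the Poisson law goes back to Moran \cite{moran}; see \cite{assuncao} for point processes. Aldridge \cite[Theorems~6 and~8]{aldridge} treats categorical marks. He also notes that the covariance of two totals then has the sign of $\Var N - \E N$. Under moment assumptions, the necessity of our variance inequalities is a covariance computation of the same kind. The main point here is that the strict inequalities are sufficient for full independence. Our condition for general $k$ is a local relative of the $k$-monotonicity condition of McNeil and Ne\v{s}lehov\'a \cite{mcneil} for Archimedean copulas. A copula needs only one derivative in each variable to have the right sign, whereas we must control all the Taylor coefficients of a generating function.

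On the free side, the computation with orthogonal projections originates with Nica and Speicher \cite{ns96}. Weights adding up to the identity are the subject of the free Lukacs theorem and its converses \cite{bozejko, szpojankowski}, recently extended to several variables in \cite[Theorem~4.3]{ejsmont} and \cite{arizmendi}. Those results provide splittings of free Poisson variables of rate greater than $1$. Our weights need not add up to the identity. We are not aware of earlier work that determines, in either setting, which variables can be split.

Section~\ref{sec:prelim} collects the facts we need from free probability. The splittings are constructed in Section~\ref{sec:constructions}, and the characterizations are proved in Sections~\ref{sec:characterization} and~\ref{sec:many}. Section~\ref{sec:variants} discusses variants of the question.

\section{Basic concepts from free probability}\label{sec:prelim}

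Our reference is \cite{ns06}. A \emph{non-commutative probability space} $(\cA, \state)$ is a unital complex algebra with a unital linear functional. No positivity is assumed, so any sequence of numbers is the sequence of free cumulants of an element of such a space. By a \emph{$C^*$-probability space} we always mean one whose state is faithful and tracial. Both classes are closed under free products \cite[Lectures~6 and~7]{ns06}. A \emph{positive variable} is a positive element $\fa$ of a $C^*$-probability space. Its distribution $\mu_\fa$ is compactly supported in $[0, \infty)$, and $\state(\fa) > 0$ unless $\fa = 0$.

We write $\kappa_n$ for the free cumulants, so that $\Var(\fa) = \kappa_2(\fa)$. Variables are free if and only if their mixed free cumulants vanish. A variable is \emph{free Poisson} with rate $\lambda > 0$ and jump size $\alpha > 0$ if its $n$-th free cumulant is $\lambda\alpha^n$ for all $n$. Its distribution has mass $\max\{1 - \lambda, 0\}$ at the origin.

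\subsection{Products of free variables}
Let $K$ be the Kreweras complement, a bijection of the lattice $NC(n)$ of non-crossing partitions with $|\pi| + |K(\pi)| = n + 1$. If $\fp$ is free from $\{\fa_1, \ldots, \fa_n\}$, then \cite[Theorem~14.4]{ns06}
\begin{align}
    \state(\fp\fa_1 \cdots \fp\fa_n) &= \sum_{\pi \in NC(n)} \kappa_\pi[\fp, \ldots, \fp]\, \state_{K(\pi)}[\fa_1, \ldots, \fa_n], \label{eq:mom}\\
    \kappa_n(\fp\fa_1, \ldots, \fp\fa_n) &= \sum_{\pi \in NC(n)} \kappa_\pi[\fp, \ldots, \fp]\, \kappa_{K(\pi)}[\fa_1, \ldots, \fa_n]. \label{eq:cum}
\end{align}
The following identity drives the inductions in \cite{mukherjee}.

\begin{lemma}\label{lem:step}
    If, in addition, $\kappa_j(\fp) = 1$ for all $j < n$, then
    \[
        \kappa_n(\fp\fa_1, \ldots, \fp\fa_n) = \state(\fa_1 \cdots \fa_n) + (\kappa_n(\fp) - 1)\, \state(\fa_1) \cdots \state(\fa_n).
    \]
\end{lemma}
\begin{proof}
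    In \eqref{eq:cum}, $\kappa_\pi[\fp, \ldots, \fp] = 1$ unless $\pi$ has a single block, in which case $K(\pi)$ consists of singletons. Now apply the moment-cumulant formula.
\end{proof}

\subsection{The $S$-transform}
If $\state(\fa) = 1$, let $R_\fa(z) = \sum_{n \ge 1} \kappa_n(\fa) z^n$, and let $zS_\fa(z)$ be its inverse under composition. Then $S_\fa(z) = 1 - \kappa_2(\fa) z + O(z^2)$, and $S_\fa(z) = 1/(1 + z)$ exactly when all free cumulants of $\fa$ equal $1$. For free variables of mean $1$ in any non-commutative probability space, $S_{\fa\fb} = S_\fa S_\fb$ as formal power series \cite[Lecture~18]{ns06}. For a positive variable, $R_\fa$ and $S_\fa$ converge near the origin.

If $\fp$ and $\fa$ are free positive variables, then $\fp\fa$ has the moments of $\fp^{1/2}\fa\fp^{1/2}$, whose distribution is $\mu_\fp \boxtimes \mu_\fa$. By \cite[Theorem~4.1]{belinschi},
\begin{equation}\label{eq:atom}
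    (\mu_\fp \boxtimes \mu_\fa)(\{0\}) = \max\{\mu_\fp(\{0\}), \mu_\fa(\{0\})\}.
\end{equation}

\section{Thinning without the Poisson assumption}\label{sec:constructions}

\subsection{Classical probability}
Throughout, $N$ takes values in $\Z_+ = \{0, 1, \ldots\}$ and $\P(N = 0) < 1$. We write $G$ for its probability generating function (PGF) and $\lambda = \E N \in (0, \infty]$. Positive constants count as binomial variables.

\begin{definition}
    Let $k \ge 2$. Let $X = (X^{(1)}, \ldots, X^{(k)})$ be a random vector in $[0, \infty)^k$ with $\P(X^{(\ell)} > 0) > 0$ for all $\ell$, and let $X_1, X_2, \ldots$ be independent copies of $X$, independent of $N$. We call $X$ a \emph{$k$-splitting} of $N$ if the coordinates $S^{(1)}, \ldots, S^{(k)}$ of $\sum_{i = 1}^N X_i$ are independent.
\end{definition}

We put $|X| = \sum_\ell X^{(\ell)}$, and say that $X$ \emph{has an exponential moment} if $\E e^{\theta |X|} < \infty$ for some $\theta > 0$. Everything will be expressed through the inverse $H$ of $\log G$:
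\begin{equation}\label{eq:H}
    G(H(x)) = e^x, \qquad \log G(0) < x \le 0.
\end{equation}
The function $H$ is positive and continuous, with $H(0) = 1$. For $x < 0$ it is real-analytic with $H' > 0$. If $\E N^j < \infty$, then $\gamma_j := H^{(j)}(0-)$ exists and is determined by the first $j$ moments of $N$. Differentiating \eqref{eq:H} gives
\begin{equation}\label{eq:gamma}
    \gamma_1 = \frac{1}{\lambda}, \qquad \gamma_2 = \frac{\E N - \Var N}{\lambda^3}.
\end{equation}
Note that $N$ is Poisson exactly when $H$ is affine. Consider the condition
\begin{equation}\label{eq:Ck}
    \text{there is } \delta > 0 \text{ such that } H^{(j)} > 0 \text{ on } (-\delta, 0) \text{ for all } 2 \le j \le k. \tag{$\mathrm{C}_k$}
\end{equation}

We shall look for a splitting whose PGF is $H(u(z_1) + \cdots + u(z_k))$. The difficulty is that infinitely many Taylor coefficients must be non-negative, while only $k$ derivatives of $H$ are under control. We get around this by taking $u$ to be a conformal map of a slit plane onto a thin domain, and by reading the coefficients from differences across the real axis.

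Let $\C^+$ be the upper half-plane and $\iota$ the imaginary unit. For a function $f$ of several complex variables, put
\[
    T_\ell f = \frac{f(\ldots, z_\ell, \ldots) - f(\ldots, \bar z_\ell, \ldots)}{2\iota}.
\]
The case $j = 1$ of the next lemma is a standard fact about Pick functions; see, e.g., \cite{liu}.

\begin{lemma}\label{lem:pick}
    Let $\Omega = \C \setminus [R, \infty)$ with $R > 0$, and let $f$ be holomorphic on $\Omega^j$ with $f(\bar z) = \overline{f(z)}$. If $T_1 \cdots T_j f \ge 0$ on $(\C^+)^j$, then the Taylor coefficient of $z_1^{n_1} \cdots z_j^{n_j}$ in $f$ is non-negative whenever $n_1, \ldots, n_j \ge 1$.
\end{lemma}
\begin{proof}
    If $j = 1$, then $\im f \ge 0$ on $\C^+$ and $f$ is real on $(-\infty, R)$. Nevanlinna's representation reads
    \[
        f(z) = \alpha + \beta z + \int_{[R, \infty)} \Big(\frac{1}{x - z} - \frac{x}{1 + x^2}\Big)\, d\nu(x),
    \]
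    with $\beta \ge 0$ and $\nu$ a positive measure. The claim follows by expanding in $z$.

    For $j \ge 2$, fix $z_2, \ldots, z_j \in \C^+$ and regard $h = T_2 \cdots T_j f$ as a function of $z_1$. It is holomorphic on $\Omega$, satisfies $h(\bar z_1) = \overline{h(z_1)}$, and has $\im h = T_1 \cdots T_j f \ge 0$ on $\C^+$. Hence $h^{(n_1)}(0) \ge 0$. This says that $\partial_1^{n_1} f(0, \cdot)$ satisfies the hypothesis in $j - 1$ variables, and we conclude by induction.
\end{proof}

\begin{proposition}\label{prop:classical}
    Let $k \ge 2$.
    \begin{enumerate}
        \item[(a)] If \eqref{eq:Ck} holds, then $N$ has a $k$-splitting with values in $\Z_+^k$.
        \item[(b)] If $N$ has an exponential moment and $\gamma_2, \ldots, \gamma_k > 0$, then this splitting can be chosen to have an exponential moment.
    \end{enumerate}
\end{proposition}
\begin{proof}
    (a) After decreasing $\delta$, we have $H^{(j)} > 0$ on $[-\delta, 0)$ for $0 \le j \le k$. Being real-analytic, $H$ extends holomorphically to a bounded open set $U \supset [-\delta, 0)$ on which $\re H^{(j)} > 0$ for $0 \le j \le k$. For $-\delta \le x < 0$, let $\eta(x)$ be the distance from $[-\delta, x]$ to $\C \setminus U$. Then $\eta$ is positive, continuous and non-increasing. Define
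    \[
        V = \{x + \iota y : -\delta < x < 0,\ |y| < \eta(x)\}, \qquad D = \{x + \iota y : -\delta/k < x < 0,\ |y| < \eta(x)/k\}.
    \]
    We have $V \subset U$, and $H(\bar\zeta) = \overline{H(\zeta)}$ on $V$. The domain $D$ is bounded and simply connected, and with each $\zeta$ it contains the segment $[\bar\zeta, \zeta]$. Any sum of $k$ points $x_\ell + \iota y_\ell$ of $D$ lies in $V$, because $x = \sum_\ell x_\ell \le x_m$ implies $\eta(x_m) \le \eta(x)$ for each $m$.

    Let $\Omega = \C \setminus [1, \infty)$, and let $u : \Omega \to D$ be the conformal bijection with $u(0) = -\delta/(2k)$ and $u'(0) > 0$. Uniqueness in the Riemann mapping theorem gives $u(\bar z) = \overline{u(z)}$. By injectivity, $u(z)$ is real only when $z$ is. Hence $u(\C^+) \subset \C^+$, and $u$ maps $(-\infty, 1)$ increasingly onto $(-\delta/k, 0)$. In particular, $u(1-) = 0$. Put
    \begin{equation}\label{eq:Psi}
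        \Psi(z_1, \ldots, z_k) = H\big(u(z_1) + \cdots + u(z_k)\big), \qquad z \in \Omega^k.
    \end{equation}

    We claim that all Taylor coefficients of $\Psi$ at the origin are non-negative. The constant term is $H(ku(0)) > 0$. By symmetry, it remains to consider monomials involving exactly the variables $z_1, \ldots, z_j$, where $1 \le j \le k$. These have the same coefficients in $f(z_1, \ldots, z_j) = \Psi(z_1, \ldots, z_j, 0, \ldots, 0)$. For $z_\ell \in \C^+$, write $u(z_\ell) = x_\ell + \iota v_\ell$ with $v_\ell > 0$. The fundamental theorem of calculus, applied along $j$ vertical segments, gives
    \[
        T_1 \cdots T_j f = \frac{1}{2^j} \int_{-v_1}^{v_1} \!\cdots\! \int_{-v_j}^{v_j} H^{(j)}\Big((k - j) u(0) + \sum_{\ell = 1}^j (x_\ell + \iota y_\ell)\Big)\, dy_j \cdots dy_1.
    \]
    The argument of $H^{(j)}$ is a sum of $k$ points of $D$, so the integrand has positive real part. The substitution $y \mapsto -y$ shows that the integral is real. It is therefore positive, and Lemma~\ref{lem:pick} proves the claim.

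    The Taylor series of $\Psi$ converges on the open unit polydisc, and $\Psi(z, \ldots, z) \to H(0) = 1$ as $z \uparrow 1$. Thus $\Psi$ is the PGF of a random vector $X$ in $\Z_+^k$. By \eqref{eq:H}, the joint PGF of the totals is
    \[
        G(\Psi(z_1, \ldots, z_k)) = e^{u(z_1)} \cdots e^{u(z_k)}, \qquad z \in [0, 1)^k.
    \]
    So the totals are independent, each with PGF $e^u$. As $u$ is not constant, no coordinate of $X$ vanishes almost surely.

    (b) Now $G$ is holomorphic near $1$. Hence $H$ is holomorphic on a disc $V = \{|\zeta| < \delta\}$ on which $\re H^{(j)} > 0$ for $0 \le j \le k$. Take
    \[
        D = \{|\zeta| < \delta/k\}, \qquad \Omega = \C \setminus [2, \infty), \qquad u(z) = \frac{\delta}{k} \cdot \frac{1 - \sqrt{2 - z}}{1 + \sqrt{2 - z}}.
    \]
    Again $u : \Omega \to D$ commutes with conjugation and maps $\C^+$ into $\C^+$, and $u(1) = 0$. The argument above shows that \eqref{eq:Psi} is the PGF of a $k$-splitting. This time $\Psi$ is holomorphic on the polydisc of radius $2$, so $X$ has an exponential moment.
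\end{proof}

\subsection{Free probability}

\begin{definition}
    Let $\fp$ be a non-zero positive variable and $k \ge 2$. A \emph{free $k$-splitting} of $\fp$ is a tuple of non-zero positive variables $\fa_1, \ldots, \fa_k$, possibly in a larger $C^*$-probability space, such that $\fp$ is free from $\{\fa_1, \ldots, \fa_k\}$ and the products $\fp\fa_1, \ldots, \fp\fa_k$ are free.
\end{definition}

As in \cite{mukherjee}, freeness of the products refers to the unital algebras that they generate. By traciality, it is equivalent to freeness of the positive variables $\fp^{1/2}\fa_\ell\fp^{1/2}$. Since the weights can be rescaled, we may always arrange that these add up to at most $\fp$.

The idea of the construction is to find $\fr$ such that $\fp\fr$ is free Poisson with rate $1$, and then to thin $\fp\fr$ in the usual way. In general $\fr$ exists only as a formal object, with no probability distribution. However, its compression to a small corner is a positive variable, provided that its formal variance is positive. This rests on the following result of Bercovici and Voiculescu \cite{bercovici}. We include a proof of the form that we need.

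\begin{lemma}\label{lem:bv}
    Let $c_3, c_4, \ldots$ be real numbers with $\sum_{n \ge 3} (n - 1) 2^{n - 2} |c_n| \le 1/2$. Then there is a probability measure on $[-7/2, 7/2]$ with free cumulants $0, 1, c_3, c_4, \ldots$.
\end{lemma}
\begin{proof}
    Put $e(z) = \sum_{n \ge 3} c_n z^{n - 1}$ and $J(z) = 1/z + z + e(z)$. For $|z| \le 2$ we have $|e'(z)| \le 1/2$, so $|e(z)| \le 1$ and $|\im e(z)| \le |\im z|/2$. Consider the zeros of
    \[
        P_w(z) = z(J(z) - w) = 1 - wz + z^2 + ze(z).
    \]
    If $|w| > 7/2$, Rouch\'e's theorem shows that $P_w$ has exactly one zero $g(w)$ in $\{|z| < 2\}$. The function $g$ is holomorphic and is real for real $w$, and $wg(w) \to 1$ as $w \to \infty$.

    Let $\Delta = \{|z| < 2,\ \im z < 0\}$. On the circular part of $\partial\Delta$ we have $\im J(z) \le \frac14 \im z \le 0$. On the straight part $J$ is real, except at the origin, where $P_w = 1$. So for $w \in \C^+$, the function $P_w$ has no zero on $\partial\Delta$, and its number of zeros in $\Delta$ does not depend on $w$. Taking $w = \iota y$ with $y$ large, we see that this number is $1$. Hence $g$ extends to a holomorphic map from $\C^+$ into the lower half-plane. It is therefore the Cauchy transform of a probability measure, which is carried by $[-7/2, 7/2]$ by Stieltjes inversion. The relation $J(g(w)) = w$ identifies its free cumulants.
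\end{proof}

\begin{proposition}\label{prop:free}
    Let $\fp$ be a positive variable with $\state(\fp) = 1$ and $\Var(\fp) < 1$. There is $t_0 \in (0, 1)$, depending only on $\mu_\fp$, with the following property. Let $0 < t \le t_0$ and $k \ge 1$, and let $\fb_1, \ldots, \fb_k$ be positive elements of a $C^*$-probability space $(\cB, \tau)$. Then there are positive variables $\fa_1, \ldots, \fa_k$, with $\fp$ free from $\{\fa_1, \ldots, \fa_k\}$, such that
    \begin{equation}\label{eq:imitate}
        \kappa_n(\fp\fa_{i_1}, \ldots, \fp\fa_{i_n}) = t\, \tau(\fb_{i_1} \cdots \fb_{i_n}) \qquad \text{for all } n \ge 1 \text{ and } i_1, \ldots, i_n.
    \end{equation}
    In particular, given $t_1, \ldots, t_k > 0$ with sum at most $t_0$, the products $\fp\fa_\ell$ can be made free, and free Poisson with rates $t_\ell$ and jump size $1$.
\end{proposition}
\begin{proof}
    Let $v = 1 - \Var(\fp) > 0$. Let $\fr$ be an element of a non-commutative probability space with $\state(\fr) = 1$ and
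    \begin{equation}\label{eq:r}
        S_\fr(z) = \frac{1}{(1 + z) S_\fp(z)} = 1 - vz + O(z^2).
    \end{equation}
    This series has real coefficients and converges near the origin, so the same is true of $R_\fr$. Thus the numbers $r_n = \kappa_n(\fr)$ are real, with $r_1 = 1$, $r_2 = v$ and $|r_n| \le C^n$ for some $C$.

    Put $c_n = t^{n/2 - 1} v^{-n/2} r_n$ for $n \ge 3$. Choose $t_0$ so small that, for all $t \le t_0$, these numbers satisfy the hypothesis of Lemma~\ref{lem:bv} and $\frac72 \sqrt{tv} < 1$. Enlarging $\cB$ by a free product, we obtain a self-adjoint $\fy \in \cB$ which is free from $\{\fb_1, \ldots, \fb_k\}$ and has the distribution given by that lemma. Then $\fd = \bone + \sqrt{tv}\, \fy$ is positive, and its free cumulants with respect to $\tau$ are
    \begin{equation}\label{eq:d}
        \kappa_n(\fd) = t^{n - 1} r_n, \qquad n \ge 1.
    \end{equation}
    Equip $\cB \oplus \C$ with the faithful trace $\state(\fb \oplus \zeta) = t\tau(\fb) + (1 - t)\zeta$, and define
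    \begin{equation}\label{eq:weights}
        \fa_\ell = \fd^{1/2} \fb_\ell \fd^{1/2} \oplus 0, \qquad \tilde\fb_\ell = \fb_\ell \oplus 0.
    \end{equation}
    Taking a further free product, we make $\fp$ free from the positive variables $\fa_1, \ldots, \fa_k$.

    To verify \eqref{eq:imitate}, we use an auxiliary algebraic free product in which $\fp$, $\fr$ and $\{\tilde\fb_1, \ldots, \tilde\fb_k\}$ are free. By traciality, \eqref{eq:mom} and \eqref{eq:d},
    \begin{align*}
        \state(\fa_{i_1} \cdots \fa_{i_n}) = t\, \tau(\fd\fb_{i_1} \cdots \fd\fb_{i_n})
        &= \sum_{\pi \in NC(n)} t^{n + 1 - |\pi|}\, \kappa_\pi[\fr, \ldots, \fr]\, \tau_{K(\pi)}[\fb_{i_1}, \ldots, \fb_{i_n}] \\
        &= \sum_{\pi \in NC(n)} \kappa_\pi[\fr, \ldots, \fr]\, \state_{K(\pi)}[\tilde\fb_{i_1}, \ldots, \tilde\fb_{i_n}]
        = \state(\fr\tilde\fb_{i_1} \cdots \fr\tilde\fb_{i_n}).
    \end{align*}
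    In passing to the second line we used $|K(\pi)| = n + 1 - |\pi|$. So the tuples $(\fa_\ell)$ and $(\fr\tilde\fb_\ell)$ have the same joint distribution. Both are free from $\fp$, and hence $(\fp\fa_\ell)$ and $(\fp\fr\tilde\fb_\ell)$ also have the same joint distribution. Now $\fp\fr$ is free from $\{\tilde\fb_1, \ldots, \tilde\fb_k\}$, and by \eqref{eq:r} all its free cumulants equal $1$. Lemma~\ref{lem:step} gives
    \[
        \kappa_n(\fp\fr\tilde\fb_{i_1}, \ldots, \fp\fr\tilde\fb_{i_n}) = \state(\tilde\fb_{i_1} \cdots \tilde\fb_{i_n}) = t\, \tau(\fb_{i_1} \cdots \fb_{i_n}),
    \]
    which proves \eqref{eq:imitate}. For the last assertion, take $t = \sum_\ell t_\ell$ and orthogonal projections $\fb_\ell$ with $\tau(\fb_\ell) = t_\ell/t$.
\end{proof}

\begin{remark}
    The bookkeeping of the powers of $t$ is that of free compression \cite{ns96}. When $\fp = \bone$, the variable $\fd$ is free Poisson, and \eqref{eq:weights} is the corner model used in \cite{ejsmont}.
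\end{remark}

\section{Characterization results}\label{sec:characterization}

\subsection{Classical probability}
We first record what any splitting implies about $N$. We use Pringsheim's theorem in the following form: if $G$ has a real-analytic continuation from the left of $1$ along $[1, R)$, then its radius of convergence is at least $R$.

\begin{lemma}\label{lem:necessary}
    Let $X$ be a $k$-splitting of $N$.
    \begin{enumerate}
        \item[(a)] There is $\delta > 0$ such that, for $1 \le j \le k$, the function $H^{(j)}$ vanishes identically if $X^{(1)} \cdots X^{(j)} = 0$ almost surely, and is positive on $(-\delta, 0)$ otherwise.
        \item[(b)] We have $\lambda < \infty$. For $1 \le j \le k$, we have $\E[N(N - 1) \cdots (N - j + 1)] \le \lambda^j$ and $0 \le \gamma_j \le 1/\lambda$.
        \item[(c)] If $X$ has an exponential moment, then so does $N$. If $\E e^{\theta|X|} < \infty$ for all $\theta$, then $G$ is entire.
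    \end{enumerate}
\end{lemma}
\begin{proof}
    (a) For $s \in (-\infty, 0]^k$, let $M(s) = \E e^{\langle s, X\rangle}$ and $\Lambda_\ell(s_\ell) = \log \E e^{s_\ell S^{(\ell)}}$. Since $S^{(\ell)}$ is not almost surely zero, $\Lambda_\ell' > 0$ on $(-\infty, 0)$. Also, $\Lambda_\ell(0-) = 0$. The independence of the totals says that $G(M(s)) = \exp \sum_\ell \Lambda_\ell(s_\ell)$, i.e.
    \begin{equation}\label{eq:M}
        M(s) = H\big(\Lambda_1(s_1) + \cdots + \Lambda_k(s_k)\big).
    \end{equation}
    Differentiating once in each of $s_1, \ldots, s_j$, we get for $s \in (-\infty, 0)^k$ that
    \begin{equation}\label{eq:key}
        \E\big[X^{(1)} \cdots X^{(j)} e^{\langle s, X\rangle}\big] = H^{(j)}\Big(\sum_{\ell = 1}^k \Lambda_\ell(s_\ell)\Big) \prod_{\ell = 1}^j \Lambda_\ell'(s_\ell).
    \end{equation}
    As $s$ varies, the argument of $H^{(j)}$ covers an interval $(-\delta, 0)$. Since $H$ is real-analytic, (a) follows.

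    (b) By (a), $H'$ is positive and non-decreasing on $(-\delta, 0)$. Also, $H'(x) = e^x/G'(H(x)) \to 1/\lambda$ as $x \uparrow 0$. Hence $\lambda < \infty$. Fa\`a di Bruno's formula, applied to \eqref{eq:H}, gives
    \[
        e^x = \sum_{\pi} G^{(|\pi|)}(H(x)) \prod_{B \in \pi} H^{(|B|)}(x),
    \]
    where $\pi$ runs over all partitions of $\{1, \ldots, j\}$. Every term is non-negative on $(-\delta, 0)$. Therefore $G^{(j)}(H(x)) H'(x)^j \le e^x$ and $G'(H(x)) H^{(j)}(x) \le e^x$. Now let $x \uparrow 0$.

    (c) Suppose that $\E e^{\theta|X|} < \infty$ for all $\theta < \theta_0$, where $0 < \theta_0 \le \infty$. Divide the derivatives of \eqref{eq:M} with respect to $s_1$ and $s_2$, and let $s_2, \ldots, s_k \uparrow 0$. As $\Lambda_2'(0-) = \lambda \E X^{(2)} \in (0, \infty)$, we obtain
    \[
        \Lambda_1'(s) = \lambda\, \E X^{(2)} \cdot \frac{\E[X^{(1)} e^{sX^{(1)}}]}{\E[X^{(2)} e^{sX^{(1)}}]}, \qquad s < 0.
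    \]
    The right side is real-analytic on $(-\infty, \theta_0)$, so $\Lambda_1$ continues real-analytically to this interval. The function $M_1(s) = \E e^{sX^{(1)}}$ is real-analytic there, with $M_1' > 0$. Hence $G = \exp \circ\, \Lambda_1 \circ M_1^{-1}$ continues along $[1, M_1(\theta_0-))$. The right endpoint exceeds $1$, and is infinite if $\theta_0 = \infty$. Pringsheim's theorem completes the proof.
\end{proof}

A Poisson variable has a bounded $k$-splitting for every $k$. The next theorem deals with all other counts.

\begin{theorem}\label{thm:classical}
    Let $k \ge 2$, and suppose that $N$ is not Poisson.
    \begin{enumerate}
        \item[(a)] $N$ has a $k$-splitting if and only if \eqref{eq:Ck} holds. In that case $\E N^k < \infty$, and the splitting can be taken $\Z_+^k$-valued.
        \item[(b)] If $N$ has an integrable $k$-splitting, then $\gamma_2, \ldots, \gamma_k > 0$.
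        \item[(c)] $N$ has a $k$-splitting with an exponential moment if and only if $N$ has an exponential moment and $\gamma_2, \ldots, \gamma_k > 0$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    (a) Sufficiency is Proposition~\ref{prop:classical}(a), and the moment bound is Lemma~\ref{lem:necessary}(b). Suppose that a $k$-splitting exists but \eqref{eq:Ck} fails. By Lemma~\ref{lem:necessary}(a) and (b), $H$ is then a polynomial of degree less than $k$, with non-negative coefficients and $\gamma_1 > 0$. So $H' > 0$ on $(-\delta, \infty)$, and $\exp \circ\, H^{-1}$ continues $G$ real-analytically along $[1, \infty)$. By Pringsheim's theorem $G$ is entire, and hence $G(H(x)) = e^x$ for all $x \in \C$. Differentiating, we see that the polynomial $H'$ has no complex zero. Thus $H$ is affine and $N$ is Poisson, a contradiction.

    (b) Let $s \uparrow 0$ in \eqref{eq:key}. By monotone convergence,
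    \[
        \E[X^{(1)} \cdots X^{(j)}] = \gamma_j \lambda^j\, \E X^{(1)} \cdots \E X^{(j)}.
    \]
    The left side is positive, by (a) and Lemma~\ref{lem:necessary}(a).

    (c) Combine (b) with Lemma~\ref{lem:necessary}(c) and Proposition~\ref{prop:classical}(b).
\end{proof}

\begin{corollary}\label{cor:two}
    Suppose that $N$ is not Poisson.
    \begin{enumerate}
        \item[(a)] If $\Var N < \E N < \infty$, then $N$ has a $2$-splitting.
        \item[(b)] If $\E N = \infty$ or $\Var N > \E N$, then $N$ has no $2$-splitting.
        \item[(c)] If $\Var N = \E N < \infty$, then $N$ has no integrable $2$-splitting. It has a $2$-splitting if and only if $(\log G)'' < 0$ on some interval $(1 - \varepsilon, 1)$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    Use \eqref{eq:gamma}, Theorem~\ref{thm:classical}, and the fact that $H''(x)$ and $(\log G)''(H(x))$ have opposite signs.
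\end{proof}

\begin{remark}[Geometric counts]\label{rem:geometric}
    The conditions \eqref{eq:Ck} become strictly stronger with $k$. Let $\P(N = n) = (1 - c)c^{n - 1}$ for $n \ge 1$, where $0 < c < 1$. Then $H(x) = e^x/(1 - c + ce^x)$. The function $y = cH$ satisfies $y' = y(1 - y)$ and $y(0) = c$. Hence $cH^{(j)} = Q_j(y)$, where
    \[
        Q_1(y) = y(1 - y), \qquad Q_{j + 1}(y) = y(1 - y) Q_j'(y).
    \]
    By Rolle's theorem and induction, $Q_j$ has $j + 1$ simple roots, all in $[0, 1]$, and $Q_j'$ has exactly one root between any two consecutive ones. Let $c_j$ be the smallest positive root of $Q_j$. Then $1 = c_1 > c_2 > \cdots$, and for $j \ge 2$ the polynomial $Q_j$ is positive on $(0, c_j)$ and negative on $(c_j, c_{j - 1})$, as well as at $c_{j - 1}$ if $j \ge 3$. So $N$ has a $k$-splitting if and only if $c \le c_k$, and an integrable one if and only if $c < c_k$.

    Here $c_2 = 1/2$ and $c_3 = (3 - \sqrt 3)/6$. Thus the number of tosses of a fair coin up to the first head can be split into two components, but only by a vector of infinite mean.
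\end{remark}

\subsection{Free probability}
In the free setting, a single condition governs both the freeness of the products and the possibility of making them free Poisson.

\begin{theorem}\label{thm:free}
    For a non-zero positive variable $\fp$, the following are equivalent.
    \begin{enumerate}
        \item[(i)] $\fp$ has a free $2$-splitting.
        \item[(ii)] For every $k \ge 2$, $\fp$ has a free $k$-splitting for which all the products $\fp\fa_\ell$ are free Poisson.
        \item[(iii)] There is a positive variable $\fa$, free from $\fp$, such that $\fp\fa$ is free Poisson with some rate $t < 1 - \mu_\fp(\{0\})$.
        \item[(iv)] Either $\fp$ is free Poisson with rate $1$, or $\Var(\fp) < \state(\fp)^2$.
    \end{enumerate}
    Moreover, in any free $2$-splitting, $\fa_1\fa_2 = 0$ if and only if $\fp$ is free Poisson with rate $1$.
\end{theorem}
\begin{proof}
    All the statements are invariant under scaling, so let $\state(\fp) = 1$. Put $\sigma^2 = \Var(\fp)$.

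    (iv) $\Rightarrow$ (ii), (iii). If $\fp$ is free Poisson with rate $1$, take non-trivial orthogonal projections free from $\fp$ and apply Lemma~\ref{lem:step}. If $\sigma^2 < 1$, apply Proposition~\ref{prop:free} with small rates.

    (ii) $\Rightarrow$ (i) is trivial.

    (i) $\Rightarrow$ (iv). Since $\kappa_2(\fp\fa_1, \fp\fa_2) = 0$, Lemma~\ref{lem:step} gives
    \begin{equation}\label{eq:overlap}
        \state(\fa_1\fa_2) = (1 - \sigma^2)\, \state(\fa_1)\state(\fa_2).
    \end{equation}
    The left side equals $\state(\fb^*\fb)$ with $\fb = \fa_1^{1/2}\fa_2^{1/2}$. Hence $\sigma^2 \le 1$, with equality if and only if $\fa_1\fa_2 = 0$. Suppose that equality holds, and that $\kappa_j(\fp) = 1$ for all $j < n$, where $n \ge 3$. Then
    \[
        0 = \kappa_n(\fp\fa_1, \ldots, \fp\fa_1, \fp\fa_2) = (\kappa_n(\fp) - 1)\, \state(\fa_1)^{n - 1} \state(\fa_2),
    \]
    so $\kappa_n(\fp) = 1$. By induction, $\fp$ is free Poisson with rate $1$. This also proves the last assertion of the theorem.

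    (iii) $\Rightarrow$ (iv). Scale $\fa$ so that the jump size is $1$. By Lemma~\ref{lem:step}, $\state(\fa) = t$ and $\state(\fa^2) = t + (1 - \sigma^2)t^2$. Since $1 - t > \mu_\fp(\{0\})$, \eqref{eq:atom} gives $\mu_\fa(\{0\}) = 1 - t$. Therefore
    \[
        \int_{(0, \infty)} (x - 1)^2\, d\mu_\fa(x) = \state(\fa^2) - 2\state(\fa) + t = (1 - \sigma^2)t^2.
    \]
    So $\sigma^2 \le 1$. If $\sigma^2 = 1$, then $\state(\fa^n) = t$ for all $n$. Lemma~\ref{lem:step} then gives, inductively, $t = t + (\kappa_n(\fp) - 1)t^n$, so all free cumulants of $\fp$ equal $1$.
\end{proof}

\begin{remark}
    For a free Poisson variable of rate $\lambda$, we have $\Var(\fp)/\state(\fp)^2 = 1/\lambda$, so it has a free splitting exactly when $\lambda \ge 1$. Thus the failure of projection weights for $\lambda \ne 1$, observed in \cite{mukherjee}, has two different causes. For $\lambda > 1$ the weights must overlap by the amount \eqref{eq:overlap}. For $\lambda < 1$ no positive weights free from $\fp$ work. For a projection of trace $\theta$ the ratio is $(1 - \theta)/\theta$, so the condition is $\theta > 1/2$.
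\end{remark}

\subsection{Implications for the asymptotic version of Cochran's theorem}\label{sec:cochran}
For a Gaussian matrix $\bX$, the theorems of Cochran and Craig describe when quadratic functions $\bX^\top \bB_\ell \bX$ are Wishart and when they are independent. Their high-dimensional forms are discussed in \cite{mukherjee}. We can now say which singular value profiles allow the same asymptotic conclusion.

Let $\bX_n = \bO_n \bD_n$, where $\bO_n$ is an $n \times n$ Haar orthogonal matrix and the $\bD_n$ are deterministic real $n \times n$ matrices with uniformly bounded norms. Assume that the spectral distribution of $\bD_n \bD_n^\top$ converges to $\mu \ne \delta_0$. Call a family $(\bB_{n, \ell})_{\ell \le k}$ of deterministic real positive semi-definite $n \times n$ matrices \emph{admissible} if their norms are uniformly bounded, they have a limiting joint distribution, and $\lim_n \frac1n \tr \bB_{n, \ell} > 0$ for every $\ell$.

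\begin{proposition}\label{prop:matrices}
    Let $k \ge 2$. There is an admissible family for which the matrices $\bX_n^\top \bB_{n, \ell} \bX_n$, $1 \le \ell \le k$, are asymptotically free with respect to $\E\frac1n\tr$ if and only if $\mu$ is a free Poisson law of rate $1$ or the variance of $\mu$ is less than the square of its mean. In that case, all $k$ limits can be made free Poisson.
\end{proposition}
\begin{proof}
    Take two finite, uniformly bounded families of deterministic real symmetric matrices, each with a limiting joint distribution. If one family is conjugated by a Haar orthogonal matrix, then the two are asymptotically free, almost surely and in expectation \cite[Section~5]{collins}. By the GNS construction, the limit of an admissible family is a tuple of non-zero positive variables $\fa_1, \ldots, \fa_k$. By cyclicity of the trace, $(\bX_n^\top \bB_{n, \ell} \bX_n)_\ell$ therefore converges to $(\fp\fa_\ell)_\ell$, where $\fp$ has distribution $\mu$ and is free from the weights. Necessity now follows from Theorem~\ref{thm:free}.

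    For sufficiency, we must realize our weights as limits of admissible families. In the free Poisson case, use diagonal projections. Otherwise, the weights are given by \eqref{eq:weights} with orthogonal projections $\fb_\ell$. Approximate the $\fb_\ell$, and separately $\fd$, by positive semi-definite diagonal matrices of size $\lfloor tn \rfloor$. Conjugate the approximants of $\fd$ by Haar orthogonal matrices, and fix a realization along which asymptotic freeness holds. Finally, form the products in \eqref{eq:weights} and pad them with zeros.
\end{proof}

\section{Thinning into arbitrarily many components}\label{sec:many}

A variable with a free $2$-splitting has a free $k$-splitting for all $k$. We now show that the corresponding classical property is very restrictive. The proof rests on a functional equation for entire functions.

\begin{lemma}\label{lem:entire}
    Suppose that $G$ is entire of exponential type, and that
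    \[
        G(M(s, t)) = L_1(s) L_2(t), \qquad s, t \in \C,
    \]
    where $M$ is entire on $\C^2$ and $L_1, L_2$ are non-constant entire functions with $L_1(0) = L_2(0) = 1$. Then $N$ is Poisson or binomial.
\end{lemma}
\begin{proof}
    We first show that if $F$ and $h$ are any entire functions with $F(h(s, t)) = L_1(s)L_2(t)$, then $F$ has at most two distinct zeros. Suppose that it has three. The functions $h(\cdot, 0)$ and $h(0, \cdot)$ are not constant, so by Picard's theorem each attains at least two of the three. Choose $s_0$ and $t_0$ such that $h(s_0, 0)$ and $h(0, t_0)$ are different zeros of $F$. Then $L_1(s_0) = 0$, so $h(s_0, \cdot)$ takes its values in the discrete set $F^{-1}(0)$ and is constant. Likewise, $h(\cdot, t_0)$ is constant. This gives $h(s_0, 0) = h(s_0, t_0) = h(0, t_0)$, a contradiction.

    In particular, $G$ has at most two distinct zeros. By Hadamard's theorem, $G(z) = P(z)e^{cz}$ for a polynomial $P$. If $P$ is constant, then $N$ is Poisson. If $c = 0$ and $P$ has only one distinct root, then $G(z) = (1 - q + qz)^n$ with $q = \lambda/n > 0$. The coefficient of $z^{n - 1}$ shows that $q \le 1$, so $N$ is binomial.

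    In the remaining cases, either $P$ has two distinct roots, or it has one and $c \ne 0$. Write $z_i$ for the roots and $n_i$ for their multiplicities. In both cases the rational function $G'/G = c + \sum_i n_i/(z - z_i)$ has a zero $w$. Thus $G'(w) = 0 \ne G(w)$. If $M(s, t) = w$, then $L_1(s)L_2(t) \ne 0$, and differentiating the functional equation gives $L_1'(s) = L_2'(t) = 0$. So the zero set of $M - w$ is discrete. A holomorphic function of two variables has no isolated zeros, so this set is empty, and $M = w + e^h$ with $h$ entire. Now $F(\zeta) = G(w + e^\zeta)$ satisfies $F(h(s, t)) = L_1(s)L_2(t)$. Since $z_1 \ne w$, it has infinitely many zeros. This contradicts the first paragraph.
\end{proof}

\begin{theorem}\label{thm:rigid}
    The following are equivalent.
    \begin{enumerate}
        \item[(i)] $N$ is Poisson or binomial.
        \item[(ii)] $N$ has a $k$-splitting for every $k \ge 2$.
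        \item[(iii)] $N$ has a $2$-splitting $X$ with $\E e^{\theta|X|} < \infty$ for all $\theta$.
        \item[(iv)] There are i.i.d.\ $\Z_+$-valued variables $Y_1, Y_2, \ldots$, independent of $N$, such that $\sum_{i = 1}^N Y_i$ is Poisson with positive mean.
    \end{enumerate}
    If these hold, then $N$ has a bounded $k$-splitting for every $k \ge 2$.
\end{theorem}
\begin{proof}
    (i) $\Rightarrow$ (ii), (iii), (iv) and the last assertion. For Poisson $N$, take a categorical vector and $Y_i = 1$. For $N \sim \mathrm{Binomial}(n, q)$, choose $\theta \in (0, 1)$ and $m > 0$ so small that $(1 - \theta)^k \ge 1 - q$ and $e^{-m} \ge 1 - q$. Then
    \[
        \frac1q \Big(\prod_{\ell = 1}^k (1 - \theta + \theta z_\ell) - (1 - q)\Big) \qquad \text{and} \qquad \frac1q \big(e^{m(z - 1)} - (1 - q)\big)
    \]
    are PGFs. Composing them with $G$ gives $\prod_\ell (1 - \theta + \theta z_\ell)^n$ and $e^{nm(z - 1)}$, respectively.

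    (iv) $\Rightarrow$ (ii). Give each of the $Y_i$ units one of $k$ colours, independently and uniformly. By Poisson thinning, the vector of colour counts is a $k$-splitting.

    (ii) $\Rightarrow$ (i). The bounds of Lemma~\ref{lem:necessary}(b) now hold for all $j$. The bounds on the factorial moments give $G(1 + y) \le e^{\lambda y}$ for $y \ge 0$, so $G$ is entire of exponential type. In particular, $H$ is holomorphic near $0$. The bounds $0 \le \gamma_j \le 1/\lambda$ show that it extends to an entire function. Hence $G(H(s + t)) = e^s e^t$ on $\C^2$, and Lemma~\ref{lem:entire} applies.

    (iii) $\Rightarrow$ (i). By Lemma~\ref{lem:necessary}(c), $G$ is entire. So $H$ is defined on $(\log G(0), \infty)$, the totals have entire moment generating functions $L_1$ and $L_2$, and \eqref{eq:key} holds for all real $s_1, s_2$. Since $\Lambda_1(s_1) \to \infty$ as $s_1 \to \infty$, it follows that $H'' \ge 0$ on $[0, \infty)$. Hence $H(x) \ge 1 + x/\lambda$ for $x \ge 0$, i.e.\ $G(1 + y) \le e^{\lambda y}$ for $y \ge 0$. Thus $G$ is of exponential type. Apply Lemma~\ref{lem:entire} to the moment generating function $M$ of $X$.
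\end{proof}

For instance, a count that is uniform on $\{1, 2\}$ has a $2$-splitting with an exponential moment, but no bounded one.

\section{Other variants of the question}\label{sec:variants}

If the two totals are required to add up to $N$, then only Poisson thinning survives. The following corollary removes from \cite[Theorem~4.1]{mukherjee} both the moment assumption and the assumption that one of the two laws is known.

\begin{corollary}
    Let $Y_1, Y_2, \ldots$ be i.i.d.\ non-constant real random variables, independent of $N$, and let $S = \sum_{i = 1}^N Y_i$. If $S$ and $N - S$ are independent, then $N$ is Poisson and $Y_1$ is Bernoulli.
\end{corollary}
\begin{proof}
    If $N$ had a largest value $n$, independence would give
    \[
        n = \esssup S + \esssup (N - S) \ge n \esssup Y_1 + n(1 - \essinf Y_1) > n.
    \]
    So $N$ is unbounded. The variables $S$ and $N - S$ are independent and have a non-negative sum, so both are bounded below. As $N$ is unbounded, this forces $0 \le Y_1 \le 1$. Hence $(Y_1, 1 - Y_1)$ is a bounded $2$-splitting, and $N$ is Poisson by Theorem~\ref{thm:rigid}. Finally, $H'' \equiv 0$, so Lemma~\ref{lem:necessary}(a) gives $Y_1(1 - Y_1) = 0$ almost surely.
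\end{proof}

We have not treated general signed weights, in either setting, or unbounded free variables. For unbounded $\fp$, the series \eqref{eq:r} need not converge, and the proof of Proposition~\ref{prop:free} does not apply. We have also not determined exactly which counts without an exponential moment have an integrable splitting; for these, Theorem~\ref{thm:classical}(b) gives only a necessary condition.

\begin{thebibliography}{99}

\bibitem{aldridge} M. Aldridge. Marking and re-marking. arXiv:2511.14740, 2025.

\bibitem{arizmendi} O. Arizmendi, J. A. Dom\'inguez-Molina, S. Nasu, and N. Sakuma. A multivariate free Lukacs property, free Poisson integrals, and free Dirichlet mean laws. arXiv:2612.25941, 2026.

\bibitem{assuncao} R. M. Assun\c{c}\~ao and P. A. Ferrari. Detection of spatial pattern through independence of thinned processes. arXiv:math/0103104, 2001.

\bibitem{belinschi} S. T. Belinschi. The atoms of the free multiplicative convolution of two probability distributions. \emph{Integral Equations Operator Theory}, 46:377--386, 2003.

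\bibitem{bercovici} H. Bercovici and D. Voiculescu. Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables. \emph{Probab. Theory Related Fields}, 103:215--222, 1995.

\bibitem{bozejko} M. Bo\.zejko and W. Bryc. On a class of free L\'evy laws related to a regression problem. \emph{J. Funct. Anal.}, 236:59--77, 2006.

\bibitem{collins} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264:773--795, 2006.

\bibitem{ejsmont} W. Ejsmont, T. Hasebe, and P. H\k{e}\'cka-J\k{e}draszczyk. On Shepp's property in free probability. arXiv:2611.33960, 2026.

\bibitem{liu} J.-G. Liu and R. L. Pego. On generating functions of Hausdorff moment sequences. \emph{Trans. Amer. Math. Soc.}, 368:8499--8518, 2016.

\bibitem{mcneil} A. J. McNeil and J. Ne\v{s}lehov\'a. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.}, 37:3059--3097, 2009.

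\bibitem{moran} P. A. P. Moran. A characteristic property of the Poisson distribution. \emph{Proc. Cambridge Philos. Soc.}, 48:206--207, 1952.

\bibitem{mukherjee} S. S. Mukherjee. Some characterization results on classical and free Poisson thinning. arXiv:2101.04105, 2021.

\bibitem{ns96} A. Nica and R. Speicher. On the multiplication of free $N$-tuples of noncommutative random variables. \emph{Amer. J. Math.}, 118:799--837, 1996.

\bibitem{ns06} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{szpojankowski} K. Szpojankowski. On the Lukacs property for free random variables. \emph{Studia Math.}, 228:55--72, 2015.

\end{thebibliography}

\end{document}
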